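\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\rate}[1]{\overline{H}(#1)}
\newcommand{\loss}{\overline{H}(\mathbf{X}|\mathbf{Y})}
\newcommand{\SFS}{\mathsf{SFS}}

\title{Information-Preserving Aggregation of Stationary Finite Markov Chains: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiger and Temmel showed that a function of a stationary, irreducible, aperiodic, finite-state Markov chain retains the entropy rate exactly if all output sequences have a uniformly bounded number of realizable preimages. We prove this in a few lines from the chain rule of entropy. The proof needs neither irreducibility nor aperiodicity.

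For irreducible chains, we also recover their degree bounds on the size of the reduced state space, and we derive the almost-sure exponential growth of the preimage in the lossy case from the Shannon-McMillan-Breiman theorem.
\end{abstract}

\begin{IEEEkeywords}
entropy rate, lossless compression, lumping, Markov chain
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Markov models of language, of chemical reactions, and of communication channels often have more states than one can conveniently handle. Merging states makes the alphabet smaller, but usually destroys information; see~\cite{Survey} for a survey. If the transition graph is sparse, however, the context of a merged symbol may reveal the state behind it, and the entropy rate may survive.

Geiger and Temmel described when this happens. For a stationary, irreducible, aperiodic chain on a finite state space, the entropy rate is preserved iff the number of realizable input sequences per output sequence is bounded, uniformly in the sequence and its length~\cite[Prop.~1]{GT13}. Their proof rests on~\cite[Thm.~1]{GT14}, which contains the difficult step: two realizable paths with common endpoints and a common image force a positive loss rate. That step is established in~\cite[Secs.~3.2--3.4]{GT14} by counting non-overlapping occurrences of a path with the ergodic theorem, and by factorizing conditional distributions of the chain over disjoint blocks.

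Such pairs of paths are the \emph{diamonds} of symbolic dynamics, where their absence characterizes finite-to-one codes on irreducible shifts of finite type~\cite[Thm.~8.1.16]{LM}. An instance of the implication from entropy preservation of a Markov measure to finite-to-one-ness also appears in~\cite[Prop.~4.3]{HMW}, where it is obtained from a theorem of Parry. We have not consulted Parry's proof, so our comparison is with~\cite{GT13,GT14}.

We replace the difficult step by one inequality. For a stationary finite-state chain $\X$ and a function $\Y$ of it,
\begin{equation}\label{eq:idea}
 n\rate{\Y}\le H(Y_1^n,X_n|X_0)\le H(X_1^n|X_0)=n\rate{\X}.
\end{equation}
The first inequality holds because one can describe $\Y$ block by block, appending to each block the state in which it ends. If the two rates agree, then the second inequality is an equality, so a path is determined by its image and its two endpoints. This bounds the number of preimages. The argument involves no ergodic theorem, no counting of occurrences, and no factorization of conditional distributions.

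Section~\ref{sec:prev} states this result and its consequences. To cover the remaining theoretical statements of~\cite{GT13}, Section~\ref{sec:sfs} verifies the sufficient condition for a higher-order Markov output. Section~\ref{sec:toy} contains an example. No proof below uses a result of~\cite{GT13} or~\cite{GT14}.

\section{Preliminaries \& Notation}\label{sec:prelim}
Let $\X=(X_n)_{n\ge0}$ be a stationary Markov chain on a set $\mathcal{X}$ of $N<\infty$ states, with transition matrix $\Pm$. Irreducibility is assumed only where we say so, and aperiodicity is never needed. We write $X_i^j:=(X_i,\dots,X_j)$ and call $\x\in\mathcal{X}^n$ \emph{realizable} if $\Pr(X_1^n=\x)>0$.

Let $g$ map $\mathcal{X}$ onto a set $\mathcal{Y}$ of $M$ symbols, and let it act on sequences symbol by symbol. The pair $(\Pm,g)$ is a \emph{lumping}, with output process $\Y$ given by $Y_n:=g(X_n)$. Since $g$ is onto, each class $g^{-1}[y]$ contains at most $N-M+1$ states.

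Logarithms are binary. The entropy rate of $\Y$ is $\rate{\Y}:=\lim_n\frac1nH(Y_1^n)$, and likewise for $\X$. By the Markov property,
\begin{equation}\label{eq:markov}
 H(X_1^n|X_0)=nH(X_1|X_0)=n\rate{\X}.
\end{equation}
The \emph{loss rate} is
\begin{equation}
 \loss:=\lim_{n\to\infty}\frac1nH(X_1^n|Y_1^n)=\rate{\X}-\rate{\Y},
\end{equation}
and the lumping is \emph{information-preserving} if it vanishes.

\section{Previous Results \& Their Simplification}\label{sec:prev}
The central quantity is the following one from~\cite[Def.~1]{GT13}.

\begin{definition}[Preimage Count]
For $\y\in\mathcal{Y}^n$, let $R(\y)$ be the set of realizable $\x\in\mathcal{X}^n$ with $g(\x)=\y$. The \emph{preimage count} and its largest value are
\begin{equation}
 T_n:=|R(Y_1^n)|,\qquad t_n:=\max_{\y\in\mathcal{Y}^n}|R(\y)|.
\end{equation}
\end{definition}

Every $\y$ with $R(\y)\neq\emptyset$ has positive probability. Hence a constant bounds $T_n$ almost surely iff it bounds $t_n$, and the next statement contains both the deterministic equivalence of~\cite[Prop.~1]{GT13} and its almost-sure form in~\cite[Thm.~1]{GT14}.

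\begin{prop}[Bounded Preimage Count]\label{prop:main}
For every stationary finite-state Markov chain and every $g$,
\begin{equation}
 \loss=0\iff\sup_n t_n<\infty.
\end{equation}
In this case, a realizable sequence is determined by its image, its first state, and its last state, and $t_n\le(N-M+1)^2$ for all $n$.
\end{prop}

\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

The constant equals the one in~\cite[Sec.~3.1]{GT14}. Whether irreducibility and aperiodicity can be dropped is asked in~\cite[Sec.~2.6]{GT14}; for this equivalence and stationary chains, they can.

The proof shows that, whether or not information is preserved,
\begin{equation}\label{eq:key}
 H(X_1^n|X_0,Y_1^n,X_n)\le n\loss\qquad(n\ge1).
\end{equation}
Its ingredients have precedents. Conditioning on the hidden state at the start of a block underlies the bounds of Birch~\cite{Birch},~\cite[Thm.~4.5.1]{CT} and is a familiar device for finite-state channels~\cite[Sec.~4.6]{Gallager}. Counting paths by their endpoints is the classical argument for diamond-free codes and is also the last step in~\cite{GT13}. Birch's lower bound gives $H(Y_1^n|X_0)\le n\rate{\Y}$. What we use is that adding the single state $X_n$ to the left-hand side reverses this inequality, and that the reversed inequality is all the theorem requires.

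Let $\Am$ be the adjacency matrix of the transition graph, i.e., $A_{i,j}=1$ if $P_{i,j}>0$ and $A_{i,j}=0$ otherwise, and let $d_i:=\sum_jA_{i,j}$. Counting walks gives~\cite[Cor.~1]{GT13}, together with the spectral bound from its proof.

\begin{cor}\label{cor:degree}
If $\X$ is irreducible and the lumping is information-preserving, then $M\ge\min_i d_i$, and $M\ge|\lambda|$ for every eigenvalue $\lambda$ of $\Am$.
\end{cor}

\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

In the lossy case, the preimage count grows exponentially almost surely~\cite[Thm.~1]{GT14}. A deterministic analog, and a derivation from the Shannon-McMillan-Breiman theorem, are proposed as future work in~\cite[Sec.~III]{GT13}. The next result gives a worst-case analog and derives the almost-sure statement from that theorem. It is not needed for Proposition~\ref{prop:main}.

\begin{prop}[Growing Preimage Count]\label{prop:growth}
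For all $n$, we have $t_n\ge2^{n\loss}$. If $\X$ is irreducible, then almost surely
\begin{equation}\label{eq:growth}
 \liminf_{n\to\infty}\sqrt[n]{T_n}\ge2^{\loss}.
\end{equation}
\end{prop}

\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

An averaged relative of~\eqref{eq:growth} is part of the relative variational principle, cf.~\cite[Sec.~3.4]{BP}. For irreducible chains, Propositions~\ref{prop:main} and~\ref{prop:growth} together yield the whole dichotomy quoted in~\cite{GT13}: the loss rate is positive iff there is a $C>1$ with $\liminf_n\sqrt[n]{T_n}\ge C$ almost surely, and otherwise $T_n$ is bounded.

\section{$\SFS(k)$-Lumpings}\label{sec:sfs}
The statements of this section are due to Geiger and Temmel~\cite[Prop.~14]{GT14},~\cite[Props.~2 and~3]{GT13}. We include the short verification for completeness and claim no novelty for it. Their sufficient condition can be phrased as follows.

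\begin{definition}[Single Forward Sequence]
Let $k\ge2$. A lumping is $\SFS(k)$ if any two realizable sequences of length $k$ with the same image agree in positions $2,\dots,k$.
\end{definition}

\begin{prop}\label{prop:sfs}
Let $(\Pm,g)$ be $\SFS(k)$. Then the lumping is information-preserving, $\Y$ is a $k$th-order Markov chain, and $(\Pm,h)$ is $\SFS(k)$ for every refinement $h$ of $g$. If $k=2$ and $\X$ is irreducible, then $M\ge\max_id_i$.
\end{prop}

\begin{IEEEproof}
Apply the definition to all windows of length $k$. For $n\ge k$, this shows that $Y_1^n$ determines $X_2^n$. Thus $H(X_1^n|Y_1^n)\le\log N$, and the loss rate vanishes.

There is also a function $\phi$, independent of $n$, such that $X_n=\phi(Y_{n-k+1}^n)$ almost surely for $n\ge k-1$. Therefore
\[
 \Pr(Y_{n+1}=y|X_0^n)=\sum_{x\in g^{-1}[y]}P_{\phi(Y_{n-k+1}^n),x}.
\]
The right-hand side depends only on the last $k$ outputs, so it also equals $\Pr(Y_{n+1}=y|Y_0^n)$.

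Sequences with the same image under a refinement $h$ have the same image under $g$, which proves the third claim. Finally, in an irreducible chain every edge $(i,j)$ is realizable, so $\SFS(2)$ forces $g$ to be injective on the $d_i$ successors of each state $i$.
\end{IEEEproof}

\section{A Toy Example}\label{sec:toy}
Let $\X$ be iid and uniform on $\{1,2,3\}$, and let $g(1)=g(2)=a$ and $g(3)=b$. Each $a$ hides one bit, so $\loss=2/3$. The two sides of~\eqref{eq:key} are $2(n-1)/3$ and $2n/3$.

A sequence with $r$ occurrences of $a$ has $2^r$ realizable preimages. By the law of large numbers, $\sqrt[n]{T_n}\to2^{2/3}$ almost surely, so equality can hold in~\eqref{eq:growth}. On the other hand, $(b,\dots,b)$ has a single preimage at every length. Exponential growth in the lossy case therefore need not hold for every realization, which is why the deterministic part of Proposition~\ref{prop:growth} concerns the maximum $t_n$.

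\section{Conclusion}
For a stationary finite-state Markov chain, the uncertainty that remains about an $n$-step path, given its image and its endpoints, is at most $n$ times the loss rate. This consequence of the chain rule proves that information-preserving lumpings are exactly those with a bounded preimage count. For irreducible chains, the degree bound then follows by counting walks.

\appendix

\subsection{Proof of Proposition~\ref{prop:main}}
If $t_n\le C$ for all $n$, then $H(X_1^n|Y_1^n)\le\log C$, and the loss rate is zero.

For the converse, fix $n\ge1$. Put $Z_0:=X_0$ and $Z_j:=(Y_{(j-1)n+1}^{jn},X_{jn})$ for $j\ge1$. Then
\begin{align*}
 H(Y_1^{mn})&\stackrel{(a)}{\le}H(Z_0^m)\\
 &\stackrel{(b)}{\le}H(X_0)+\sum_{j=1}^mH(Z_j|X_{(j-1)n})\\
 &\stackrel{(c)}{=}H(X_0)+mH(Y_1^n,X_n|X_0).
\end{align*}
Here $(a)$ holds because $Z_0^m$ contains $Y_1^{mn}$; $(b)$ is the chain rule, where of $Z_0^{j-1}$ we keep only $X_{(j-1)n}$ in the condition; and $(c)$ is stationarity. Dividing by $m$ and letting $m\to\infty$ gives
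\begin{equation}\label{eq:upper}
 n\rate{\Y}\le H(Y_1^n,X_n|X_0).
\end{equation}
Since $(Y_1^n,X_n)$ is a function of $X_1^n$, the chain rule and~\eqref{eq:markov} give
\begin{equation}\label{eq:split}
 n\rate{\X}=H(Y_1^n,X_n|X_0)+H(X_1^n|X_0,Y_1^n,X_n).
\end{equation}
Subtracting~\eqref{eq:upper} from~\eqref{eq:split} yields~\eqref{eq:key}.

If $\loss=0$, the left-hand side of~\eqref{eq:key} vanishes. Every realizable $x_0^n$ has positive probability, so it is determined by its image $y_0^n$ and the pair $(x_0,x_n)\in g^{-1}[y_0]\times g^{-1}[y_n]$. Hence $t_{n+1}\le(N-M+1)^2$ for all $n\ge1$, and trivially $t_1\le N-M+1$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:degree}}
By irreducibility, all states have positive probability, so the realizable sequences of length $n+1$ are the walks with $n$ edges. Their number $w_n$ is the sum of the entries of $\Am^n$, and Proposition~\ref{prop:main} gives $w_n\le N^2M^{n+1}$. A walk can always be continued in at least $\min_id_i$ ways, so $w_n\ge(\min_id_i)^n$. Moreover, $|\lambda|^n$ is at most the largest row sum of $\Am^n$, and thus at most $w_n$. Take $n$th roots and let $n\to\infty$.\hfill$\blacksquare$

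\subsection{Proof of Proposition~\ref{prop:growth}}
Cutting into $m$ blocks of length $n$ gives
\[
 H(X_1^{mn}|Y_1^{mn})\le mH(X_1^n|Y_1^n)\le m\log t_n.
\]
Dividing by $m$ and letting $m\to\infty$ proves the first claim.

For the second, we borrow the likelihood-ratio step from the sandwich argument in~\cite[Sec.~16.8]{CT}. Write $p(\cdot)$ for the probability of a sequence under the respective process, and let $Q_n:=p(Y_1^n)/p(X_1^n)$. Then
\[
 \mathbb{E}\left[\frac{Q_n}{T_n}\right]
 =\sum_{\y:\,p(\y)>0}\ \sum_{\x\in R(\y)}\frac{p(\y)}{|R(\y)|}=1.
\]
By Markov's inequality, $\Pr(Q_n>n^2T_n)\le n^{-2}$. By the Borel-Cantelli lemma, almost surely $T_n\ge Q_n/n^2$ for all large $n$.

The Shannon-McMillan-Breiman theorem~\cite[Thm.~16.8.1]{CT} states that $-\frac1n\log p(U_1^n)\to\rate{\mathbf{U}}$ almost surely for every stationary ergodic process $\mathbf{U}$ on a finite alphabet. An irreducible stationary chain is ergodic, and so is every symbol-wise function of it. Applying the theorem to $\X$ and $\Y$ gives $\frac1n\log Q_n\to\loss$ almost surely, and~\eqref{eq:growth} follows.\hfill$\blacksquare$

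\end{document}
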